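# Reference Governor for Navier–Stokes Sloshing: An Adiabatic Theorem and Application to Fuel Truck Rollover Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a rollover constraint guarantee for a tank truck whose cargo obeys the three-dimensional two-fluid Navier–Stokes equations, with no-slip walls and without surface tension. The vehicle is a roll model driven by the horizontal acceleration of its axles. Its hydrostatic equilibria are assumed statically stable, with a connected free surface that meets the wall transversally. We prove that an input ramp of duration $T$, started from hydrostatic equilibrium, excites energy at most $C(T^{-2}+\sqrt{\mu/T})$ in every weak solution. Here $\mu$ is the viscosity scale, and $C$ is independent of $\mu$ when the ratio of the two viscosities is bounded. The first term cannot be improved. We then construct a reference governor that measures only the roll motion and the center of mass. From a certified initial condition, it enforces the load transfer constraint for arbitrary commands. From hydrostatic equilibrium, it traverses any segment of inputs with static margin $\varepsilon$ in time $O(\varepsilon^{-1}+\mu\varepsilon^{-4})$.

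## 1 Introduction

A partially filled tank truck can roll over in a turn that it could sustain in steady state, because entering the turn sets the cargo in motion. Hydrostatics determines the largest sustainable lateral acceleration. The control problem is to make accelerations up to this limit available without violating the rollover constraint on the way.

A reference governor (RG) addresses such problems by modifying the command sent to a nominal controller [2], [3]. Noting the lack of accurate sloshing models for online use, Liu, Li, Kolmanovsky, Rizzo and Girard [1] proposed a learning reference governor (LRG). Their guarantees require a measured finite-dimensional state, unique solutions, globally asymptotically stable equilibria, a known Hölder modulus of the peak response and a known settling horizon. Their truck simulations replace the fuel by a trammel pendulum. Recent safe learning theory also uses measured finite-dimensional states [4], and recent designs for liquid payloads use reduced slosh models [5] or the hydrostatic approximation [6]. These guarantees do not cover a liquid that can splash, trap gas or become turbulent.

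Rigorous results on moving a tank have mainly concerned shallow water models. Petit and Rouchon [7] treated linearized equations. Coron [8] proved local controllability of the one-dimensional Saint-Venant system using quasi-static deformations. Karafyllis and Krstic [9] enforced a spill-free constraint for classical solutions of its viscous version, which is the closest earlier result known to us. Energy criteria for the stability of steady motions of liquid-carrying bodies are classical [10], and weak solutions for completely filled cavities are studied in [11].

For the full equations, even the statement that slow steering is safe is not immediate. The basic energy estimate does not improve as the maneuver slows down. Viscous damping is negligible on the time scale of a maneuver, and it is not known whether slightly viscous flows with no-slip walls stay close to inviscid ones [13]. Moreover, the no-slip condition conflicts with the motion of the contact line along the hydrostatic path [14].

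We obtain the following results for the roll model of Section 2, under assumptions (A1)–(A3) on the fluid, static stability and the free surface.

1. We prove an adiabatic theorem: slow inputs keep every weak solution close to hydrostatic equilibrium, with constants independent of the viscosity scale (Proposition 2). Its inviscid term has optimal order (Proposition 4).
2. With the roll motion and center of mass measured, we construct an upper bound on the hidden sloshing energy. A governor based on it enforces the constraint for all time from a certified initial condition (Proposition 1).
3. We bound the time needed to go from hydrostatic equilibrium to within $\varepsilon$ of the rollover limit (Proposition 3). The bound stays finite as the viscosity vanishes. A single such maneuver needs no measurements (Corollary 1).

To our knowledge, these are the first guarantees of this kind for Navier–Stokes sloshing. They require no uniqueness or smoothness of the flow. Several tools are borrowed. The wall cutoff is Hopf's [15], and the absorption of convection by viscosity in a thin layer follows Kato [13] and Doering and Constantin [16]. The weighted density error resembles that in the relative entropy method of [17].

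Section 2 states the model. Section 3 develops the governor and its properties. Section 4 treats the truck of [1] and the effect of yaw, and Section 5 concludes. Two supporting lemmas are proved in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms over the tank, $Du$ for the symmetric gradient, and $s_+=\max(s,0)$. The space $L^2_\sigma$ is the $L^2$ closure of the smooth, compactly supported, divergence-free fields.

## 2 Problem Formulation

The axles translate with horizontal acceleration $\nu(t)\in V$, where $V\subset\mathbb R^2$ is compact and convex. The components $\nu_1,\nu_2$ are longitudinal and lateral. We regard $\nu$ as a Lipschitz reference input realized exactly by a nominal controller. Yaw is neglected until Section 4.2.

The sprung body rolls by an angle $\phi$ about the axis $\mathbb Re_1$, against a suspension with stiffness $k$ and damping $c$. Let $Jx=e_1\times x$. In body coordinates, the tank is a fixed domain $\Omega$ and the apparent gravity is
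$$\Gamma(\phi,\nu)=-e^{-\phi J}(\nu_1,\nu_2,g)^\top,\qquad g>0 .$$

The tank contains fuel of density $\rho_l$, with volume fraction $\Delta$, and gas of density $\rho_g$. The density belongs to
$$\mathcal R=\Big\{\rho:\ \rho_g\le\rho\le\rho_l,\ \ \int_\Omega\rho=\big(\Delta\rho_l+(1-\Delta)\rho_g\big)|\Omega|\Big\},$$
which includes sharp interfaces of arbitrary shape. Let $u$ be the fluid velocity relative to the tank. Let $m_s$ be the mass distribution of the solid, compactly supported outside $\Omega$. Extending fluid fields by zero, put
$$dm=\rho\,dx+dm_s,\quad w=u+\dot\phi Jx,\quad z=\int x\,dm,\quad I=\int|Jx|^2dm_s .$$
With viscosity $\eta(\rho)$, the dynamics are
$$\partial_t\rho+\operatorname{div}(\rho u)=0,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0,\tag{1a}$$
$$\rho(\partial_tw+u\cdot\nabla w+\dot\phi Jw)=\operatorname{div}(2\eta(\rho)Du)-\nabla p+\rho\Gamma,\tag{1b}$$
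$$\frac d{dt}\int w\cdot Jx\,dm=-k\phi-c\dot\phi+\Gamma\cdot Jz.\tag{1c}$$
The kinetic and potential energies are
$$K=\tfrac12\int|w|^2dm,\qquad U(\phi,z,\nu)=\tfrac12k\phi^2-\Gamma(\phi,\nu)\cdot z.\tag{2}$$

We use weak solutions of the type considered by Lions [12]. A *weak solution* has $\phi\in C^1$, a density $\rho(t)\in\mathcal R$ that is continuous in $L^1$, and a velocity $u\in L^2_{\rm loc}([0,\infty);H^1_0)$ that is weakly continuous in $L^2_\sigma$. It satisfies (1a) against test functions smooth up to the wall. For every $\alpha\in\mathbb R$ and divergence-free $\zeta\in C_c^\infty(\Omega)$, it satisfies
$$\begin{aligned}\frac d{dt}\int w\cdot(\zeta+\alpha Jx)\,dm={}&\int\rho w\cdot(u\cdot\nabla\zeta+\dot\phi J\zeta)-\int2\eta\,Du:D\zeta\\&+\Gamma\cdot\int\rho\zeta-\alpha(c\dot\phi+\partial_\phi U).\end{aligned}\tag{3}$$
Finally, for $s=0$ and almost every $s>0$, called *admissible times*, and for all $t\ge s$,
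$$[K+U]_s^t+\int_s^t\Big(c\dot\phi^2+\int2\eta|Du|^2\Big)\le\int_s^t\partial_\nu U\cdot\dot\nu.\tag{4}$$
Global weak solutions exist (Lemma 4). Every result below applies to all of them.

As in [1], the rollover constraint bounds the load transfer ratio computed from the suspension moment:
$$|y(t)|\le1,\qquad y=-(k\phi+c\dot\phi)/\Theta,\tag{5}$$
where $\Theta$ is the vehicle weight times half the track width.

Our assumptions are the following.

*(A1)* The domain $\Omega\subset\mathbb R^3$ is bounded and connected, with $C^\infty$ boundary. We have $0<\rho_g<\rho_l$, $0<\Delta<1$ and $I,k,c>0$. The viscosity is continuous, with $0<\mu\le\eta(\rho)\le\Lambda\mu$.

*(A2)* Let $\bar U(\phi,\nu)=\min_{\rho\in\mathcal R}U$. There are $k_0>0$ and a smooth function $\phi_*$ on a neighborhood of $V$ such that, on this neighborhood,
$$\bar U(\phi,\nu)\ge\bar U(\phi_*(\nu),\nu)+\tfrac12k_0(\phi-\phi_*(\nu))^2\quad\text{for all }\phi.\tag{6}$$

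Put $\Gamma_*=\Gamma(\phi_*(\nu),\nu)$ and $\psi(x,\nu)=-\Gamma_*\cdot x-\sigma(\nu)$, where $\sigma(\nu)$ is determined by $|\Omega\cap\{\psi<0\}|=\Delta|\Omega|$. The hydrostatic density $\rho_*$ equals $\rho_l$ where $\psi<0$ and $\rho_g$ elsewhere. Let $z_*$ be the corresponding value of $z$. *Hydrostatic equilibrium* means $(\phi,\dot\phi,\rho,u)=(\phi_*,0,\rho_*,0)$.

*(A3)* For $\nu$ in a neighborhood of $V$, the plane $\{\psi=0\}$ meets $\partial\Omega$ transversally, and the free surface $\Sigma(\nu)=\Omega\cap\{\psi=0\}$ is connected.

Both (A2) and (A3) concern hydrostatics only. Every smooth convex tank satisfies (A3). Smooth baffles are allowed when they preserve transversality and connectedness.

Write $\tilde\phi=\phi-\phi_*$, $\tilde\rho=\rho-\rho_*$ and $\tilde z=z-z_*$. Since $\int\tilde\rho=0$ and $\tilde\rho\,\psi\ge0$,
$$P:=-\Gamma_*\cdot\tilde z=\int|\tilde\rho|\,|\psi|\ge0.\tag{7}$$
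Hence $U_*(\nu):=U(\phi_*,z_*,\nu)$ is the minimum of $U$ over $\phi$ and $\rho$. Define
$$\Pi=U-U_*,\qquad H=K+\Pi,\qquad F_i=e_i\cdot(e^{\phi J}z-e^{\phi_*J}z_*),\quad i=1,2.\tag{8}$$
Thus $H$ is the excess energy, and $F$ measures the horizontal displacement of the center of mass from equilibrium. The *static margin* is $d(\nu)=1-k|\phi_*(\nu)|/\Theta$.

The last assumption is needed only to implement the feedback governor.

*(A4)* The signals $\phi,\dot\phi,z$ are measured. A number $\hat H(0)\ge H(0)$ is known, as is a rate $0\le\lambda\le\mu\lambda_1/\rho_l$, where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$. The choice $\lambda=0$ is allowed.

Constants $C$, including those in $O(\cdot)$, may depend on the vehicle, the tank, $\rho_g,\rho_l,\Delta,g,V$ and $\Lambda$. They never depend on $\mu$, the input or the solution.

## 3 Energy Reference Governor

### 3.1 Reference Governor

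The function $U_*$ is smooth by Lemma 5. It lies below $U(\phi_*(\nu),z_*(\nu),\cdot)$ and touches it at $\nu$, so $\nabla U_*=\partial_\nu U(\phi_*,z_*,\nu)$. Therefore $F=\partial_\nu U-\nabla U_*$. Since $2\|Du\|^2=\|\nabla u\|^2$, inequality (4) gives
$$H(t)+\mu\int_s^t\|\nabla u\|^2\le H(s)+\int_s^t(F\cdot\dot\nu-c\dot\phi^2).\tag{9}$$

**Lemma 1:** Let $\gamma=\Theta^{-1}(2k^2/k_0+2c^2/I)^{1/2}$. Under (A1)–(A3), there is a constant $L$, determined by hydrostatics, such that
$$\tilde\phi^2+\|\tilde\rho\|_1^2+|\tilde z|^2+P\le C\Pi,\qquad |F|\le2L\sqrt\Pi.\tag{10}$$
Moreover, $\gamma\sqrt H\le d(\nu)$ implies (5).

**Proof:** By (6), $k_0\tilde\phi^2\le2\Pi$. The slab $\{|\psi|<s\}$ meets $\Omega$ in volume at most $Cs$, so (7) gives $\|\tilde\rho\|_1\le Cs+P/s$ for every $s>0$. Hence $\|\tilde\rho\|_1+|\tilde z|\le C\sqrt P$.

We have $\partial_\phi U(\phi_*,z_*,\nu)=0$, and $\partial_\phi^2U$ is bounded. Taylor's formula gives
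$$|\Pi-P|=|U(\phi,z,\nu)-U(\phi_*,z,\nu)|\le C(\tilde\phi^2+|\tilde\phi||\tilde z|)\le C(\Pi+\sqrt{\Pi P}).$$
Thus $P\le C\Pi$. Together with $|F|\le C(|\tilde\phi|+|\tilde z|)$, this proves (10).

Finally, $H\ge\frac12k_0\tilde\phi^2+\frac12I\dot\phi^2$, so Cauchy–Schwarz gives $|y|\le1-d(\nu)+\gamma\sqrt H$. ∎

Both $\Pi$ and $F$ are functions of measured quantities, whatever the shape of the liquid. Only the kinetic energy is hidden. We bound it with the scalar observer
$$\dot{\hat H}=F\cdot\dot\nu-c\dot\phi^2-\lambda(\hat H-\Pi-I_1\dot\phi^2)_+,\qquad I_1=\tfrac12I+\rho_l\int_\Omega|Jx|^2.\tag{11}$$
Equation (11) defines $\hat H$ along any solution, whether or not it is implemented. For a starting time $t_0$, also define
$$W(t)=\hat H(t_0)+\int_{t_0}^t(F\cdot\dot\nu-c\dot\phi^2).\tag{12}$$

**Lemma 2:** Under (A1)–(A3), for all $t\ge t_0\ge0$,
$$\begin{gathered}H(t)\le\hat H(t)\le W(t),\qquad H(t)+\mu\int_{t_0}^t\|\nabla u\|^2\le W(t),\\ \sqrt{W(t)}\le\sqrt{\hat H(t_0)}+L\int_{t_0}^t|\dot\nu|.\end{gathered}\tag{13}$$

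**Proof:** Since $K\le I_1\dot\phi^2+\rho_l\|u\|^2$, Poincaré's inequality gives
$$\mu\|\nabla u\|^2\ge\lambda(H-\Pi-I_1\dot\phi^2)_+.$$
Let $e=H-\hat H$. Subtracting the integral of (11) from (9) yields
$$e(t)\le e(s)-\lambda\int_s^t\vartheta e$$
for admissible $s$, where $\vartheta$ is measurable and $0\le\vartheta\le1$.

Fix $t$. Let $s_*$ be the supremum of the admissible $s\le t$ with $e(s)\le0$; this set contains $0$. Then $e>0$ almost everywhere on $(s_*,t)$. Letting $s\to s_*$ within the set gives $e(t)\le0$.

The inequality $\hat H\le W$ follows from (11). Letting admissible $s$ decrease to $t_0$ in (9), and using $H(s)\le\hat H(s)$, gives the dissipation bound. The last inequality follows from $\dot W\le2L\sqrt W\,|\dot\nu|$. ∎

The governor acts at times $t_j=j\tau$, with $\nu_j=\nu(t_j)$. A candidate $\nu'\in V$ *passes* if
$$\gamma\Big(\sqrt{\hat H(t_j)}+L|\nu'-\nu_j|\Big)\le\min_{\nu\in[\nu_j,\nu']}d(\nu).\tag{14}$$
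This is a sublevel set test in the sense of [3]. It has the form of the data-free test in Algorithm 2 of [1], with $\sqrt{\hat H}$ replacing the measured state deviation.

### 3.2 Governor Algorithm

The algorithm has one tuning parameter, a speed $a>0$.

**Algorithm 1** (at time $t_j$, with command $r_j\in V$)

1. If $r_j=\nu_j$ or $r_j$ passes, set $\nu_{j+1}=r_j$.
2. Otherwise, put $\kappa=\min(1,a\tau/|r_j-\nu_j|)$. If $\nu_j+\kappa(r_j-\nu_j)$ passes, take it as $\nu_{j+1}$.
3. Otherwise, *hold*: set $\nu_{j+1}=\nu_j$.
4. Interpolate $\nu$ linearly on $[t_j,t_{j+1}]$ and integrate (11).

Lemmas 1 and 2 are enough for safety. They do not ensure progress, because the last bound in (13) is the same for a slow ramp as for a step. Progress will come from the momentum equation (3).

### 3.3 Theoretical Properties

**Proposition 1:** Assume (A1)–(A4) and $\gamma\sqrt{\hat H(0)}\le d(\nu(0))$. For every speed $a$, every command sequence and every weak solution, Algorithm 1 enforces (5) for all $t\ge0$.

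**Proof:** We show by induction that $\gamma\sqrt{\hat H}\le d(\nu)$ on each sampling interval. If a candidate passes, this follows from (13) and (14). If $\nu$ stays constant, then $\hat H$ is nonincreasing by (11). Lemmas 1 and 2 now give (5). ∎

To estimate the energy supplied by a slow input, we use velocity fields that move one hydrostatic state into its neighbors. Fix a smooth $b$ with $\Omega=\{b>0\}$ and $\nabla b\ne0$ on $\partial\Omega$. Lemma 5 provides smooth fields $A_i(x,\nu)$, $i=1,2$, such that $\xi_i=\operatorname{curl}(bA_i)$ satisfies
$$|\partial_{\nu_i}\psi+\xi_i\cdot\nabla\psi|\le C|\psi|\ \text{ in }\Omega,\qquad \int\rho_*\xi_i=\partial_{\nu_i}z_*.\tag{15}$$

The next lemma is the main step. Although $F$ can be of order $\sqrt H$, its leading contribution is a time derivative.

**Lemma 3:** Assume (A1)–(A3). For every weak solution and $h\in(0,1]$, there is a locally absolutely continuous $N(t)\in\mathbb R^2$ with $|N|\le C\sqrt H$ such that, almost everywhere,
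$$F\cdot\dot\nu-c\dot\phi^2\le\dot\nu\cdot\dot N+C_1|\dot\nu|R,\tag{16}$$
where
$$R=H+|\dot\nu|^2+h+h\|\nabla u\|^2+\mu h^{-1/2}\|\nabla u\|.$$
The constants $C$ and $C_1$ are independent of $h$ and $\mu$.

**Proof:** Fix $i$. Let a prime denote $\partial/\partial\nu_i$, and put $\alpha=\phi_*'$ and $\xi=\xi_i$.

*Step 1: a static identity.* We claim that
$$F_i=\Gamma\cdot\int\rho\xi-\alpha\,\partial_\phi U+O(\Pi).\tag{17}$$
The error in (17) is
$$Q(\phi,\rho)=\partial_{\nu_i}U+\alpha\,\partial_\phi U-\Gamma\cdot\int\rho\xi-U_*'.$$
Let $B(s,\nu)=U(\phi_*(\nu)+s,z_*(\nu),\nu)-U_*(\nu)$. By the second part of (15), $Q(\phi,\rho_*)=B'(\tilde\phi,\nu)$. Both $B$ and $\partial_sB$ vanish at $s=0$ for every $\nu$, and $\partial_s^2B'$ is bounded. Hence $|Q(\phi,\rho_*)|\le C\tilde\phi^2$.

Next, $Q(\phi,\rho)-Q(\phi,\rho_*)=\int\tilde\rho\,q(\phi,x)\,dx$, where
$$q(\phi,x)=-(\partial_{\nu_i}\Gamma+\alpha\,\partial_\phi\Gamma)\cdot x-\Gamma\cdot\xi.$$
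This function is uniformly Lipschitz in $\phi$, and
$$q(\phi_*,x)=\psi'+\xi\cdot\nabla\psi+\sigma'.$$
The constant $\sigma'$ integrates to zero against $\tilde\rho$. By (7) and (15), the difference is therefore at most $C(P+|\tilde\phi|\,\|\tilde\rho\|_1)$ in absolute value. Lemma 1 proves (17).

*Step 2: the wall layer.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ below $1/2$ and $1$ above $1$. Put
$$\zeta=\operatorname{curl}\big(\chi(b/h)\,bA_i\big),\qquad \Omega_h=\{0<b<h\}.$$
The field $\zeta$ is divergence-free, is compactly supported in $\Omega$, and equals $\xi$ on $\Omega\setminus\Omega_h$. Direct differentiation gives
$$|\zeta|+|\partial_\nu\zeta|\le C,\qquad |\nabla\zeta|\le C(1+h^{-1}\mathbf 1_{\Omega_h}).$$
Also $|\Omega_h|\le Ch$. Hardy's inequality $\|u/b\|\le C\|\nabla u\|$ for $u\in H_0^1$ gives $\int_{\Omega_h}|u|^2\le Ch^2\|\nabla u\|^2$. Using $\|u\|^2+\dot\phi^2\le CK$, we obtain
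$$\begin{aligned}
\Big|\int\rho w\cdot(u\cdot\nabla\zeta+\dot\phi J\zeta)\Big|&\le CK+\frac Ch\int_{\Omega_h}(|u|^2+\dot\phi^2)\le C(K+h\|\nabla u\|^2),\\
\Big|\int2\eta\,Du:D\zeta\Big|&\le C\mu h^{-1/2}\|\nabla u\|,\\
\Big|\Gamma\cdot\int\rho(\xi-\zeta)\Big|&\le Ch.
\end{aligned}$$

Let $M_i=\int w\cdot(\zeta+\alpha Jx)\,dm$, with $\zeta$ and $\alpha$ evaluated at $\nu(t)$. These test functions are smooth in $\nu$, so the chain rule applies to (3). It adds a term $O(|\dot\nu|\sqrt K)$, which is $O(R)$. Combining (3), (17) and the three estimates gives
$$F_i=\dot M_i+c\dot\phi\,\partial_{\nu_i}\phi_*+O(R).\tag{18}$$

*Step 3: the suspension damper.* Since $\nabla\phi_*\cdot\dot\nu=\dot\phi-\dot{\tilde\phi}$, equation (18) implies
$$F\cdot\dot\nu-c\dot\phi^2=\dot\nu\cdot\big(\dot M-c\dot{\tilde\phi}\,\nabla\phi_*\big)-c\dot{\tilde\phi}^{\,2}+O(|\dot\nu|R).$$
Set $N=M-c\tilde\phi\,\nabla\phi_*$. Differentiating $\nabla\phi_*$ costs $O(|\dot\nu|^2|\tilde\phi|)=O(|\dot\nu|R)$, so (16) follows. Finally, $|N|\le C(\sqrt K+|\tilde\phi|)\le C\sqrt H$. ∎

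**Proposition 2 (adiabatic theorem):** Assume (A1)–(A3). Suppose that on an interval $[t_0,t_1]$ the derivative $\dot\nu$ has bounded variation, and let $a>0$ satisfy
$$\sup|\dot\nu|+\operatorname{Var}(\dot\nu)\le a.$$
Let $\ell=\int_{t_0}^{t_1}|\dot\nu|$. Then, for every $\mu>0$ and every weak solution,
$$W(t)\le Ce^{C\ell}\big(\hat H(t_0)+a^2+\sqrt{\mu a}\big),\qquad t_0\le t\le t_1.\tag{19}$$
By (13), the same bound holds for $H(t)$, $\hat H(t)$ and $\mu\int_{t_0}^t\|\nabla u\|^2$.

**Proof:** If $\mu a\ge1$, the last inequality in (13) already gives (19). Otherwise, put $\delta=a^2+\sqrt{\mu a}$ and apply Lemma 3 with
$$h=\min\Big(\sqrt{\mu a},\ \frac{\mu}{4C_1a}\Big)\le1.$$
This choice ensures
$$h\le\delta,\qquad C_1ah\le\mu/4,\qquad \mu a/h\le C\delta.$$

Let $\overline W(t)=\max_{[t_0,t]}W$. We integrate (16) over $[t_0,t]$ and estimate each term using (13). Integration by parts gives
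$$\int\dot\nu\cdot\dot N\le2a\sup|N|\le Ca\sqrt{\overline W}.$$
The convective layer term satisfies
$$C_1h\int|\dot\nu|\,\|\nabla u\|^2\le\frac\mu4\int\|\nabla u\|^2\le\tfrac14\overline W.$$
By Cauchy–Schwarz and $\int|\dot\nu|^2\le a\ell$, the viscous term satisfies
$$\mu h^{-1/2}\int|\dot\nu|\,\|\nabla u\|\le\sqrt{\frac{\mu a\ell}{h}\,\overline W}\le C\sqrt{\ell\delta\,\overline W}.$$
The remaining terms contribute at most $C\ell\delta+C\int|\dot\nu|\overline W$. All these upper bounds are nondecreasing in $t$. Hence
$$\overline W(t)\le\hat H(t_0)+\tfrac14\overline W(t)+C\sqrt{(1+\ell)\delta\,\overline W(t)}+C\ell\delta+C\int_{t_0}^t|\dot\nu|\overline W.$$
Young's inequality yields
$$\overline W(t)\le2\hat H(t_0)+C(1+\ell)\delta+C\int_{t_0}^t|\dot\nu|\overline W,$$
and Gronwall's lemma gives (19). ∎

The proof does not need the boundary layer to be laminar. Its convective cost is of order $a^3$ per unit time, which is acceptable over a ramp lasting a time of order $1/a$. The term $\sqrt{\mu a}$ has the scaling of the thickness of a draining wall film [18].

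**Corollary 1:** Assume (A1)–(A3). Start from hydrostatic equilibrium at $\nu_0\in V$, and apply $\nu(t)=\nu_0+\min(t/T,1)(r-\nu_0)$ with $r\in V$. Every weak solution satisfies
$$H(t)+\mu\int_0^t\|\nabla u\|^2\le C\big(T^{-2}+\sqrt{\mu/T}\big)\quad\text{for all }t\ge0.\tag{20}$$
If $d\ge\varepsilon>0$ on $[\nu_0,r]$ and $T\ge C'(\varepsilon^{-1}+\mu\varepsilon^{-4})$, with $C'$ a sufficiently large constant, then (5) holds for all time without any measurement.

**Proof:** Apply Proposition 2 on any interval $[0,t_1]$, with $\hat H(0)=0$, $a=2(1+\operatorname{diam}V)/T$ and $\ell\le\operatorname{diam}V$. The condition on $T$ gives $\gamma\sqrt H\le\varepsilon$, so Lemma 1 applies. ∎

We next turn to finite-time convergence of the governor.

**Proposition 3:** Under the assumptions of Proposition 1, there is $\delta_0>0$, depending on $\tau$ but not on $\mu$ or $\varepsilon$, with the following property. Suppose that the command equals $r$ from time $t_j$ on, that $d\ge\varepsilon>0$ on $[\nu_j,r]$, and that
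$$a\le a_\varepsilon:=\delta_0\min(\varepsilon,\varepsilon^4/\mu).$$

(i) If $\hat H(t_j)\le\delta_0\varepsilon^2$, Algorithm 1 never holds from $t_j$ on, and reaches $r$ within time $\tau+|r-\nu_j|/a$. For $a=a_\varepsilon$, this is $O(\varepsilon^{-1}+\mu\varepsilon^{-4})$.

(ii) If $\lambda>0$, then, for any previous history, one of two alternatives occurs. Either $r$ is reached in finite time, or $\nu$ becomes constant and the system fails to settle, in the sense that $\limsup_{t\to\infty}\Pi(t)\ge(\varepsilon/2\gamma)^2$.

**Proof:** We have $a^2+\sqrt{\mu a}\le(\delta_0^2+\sqrt{\delta_0})\varepsilon^2$. Choose $\delta_0$ small enough for two conditions to hold. First, $\gamma L\tau\delta_0\le1/2$. Second, (19) gives $\gamma\sqrt W\le\varepsilon/2$ whenever $\ell\le\operatorname{diam}V$ and $\hat H(t_0)\le\delta_0\varepsilon^2$. By the first condition, a step toward $r$ of length at most $a\tau$ passes whenever $\gamma\sqrt{\hat H}\le\varepsilon/2$.

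For (i), suppose that up to some sampling time the governor has neither held nor reached $r$. Since $t_j$, the input has then been a ramp of constant speed $a$. Proposition 2 gives $\gamma\sqrt{\hat H}\le\varepsilon/2$. The next update therefore reaches $r$ or advances by $a\tau$. Induction proves (i).

For (ii), only finitely many advances of length $a\tau$ are possible. If $r$ is never reached, the governor eventually holds at every sampling time, and $\gamma\sqrt{\hat H}>\varepsilon/2$ at those times. With $\nu$ constant, $W\ge0$ gives $\int^\infty\dot\phi^2<\infty$, while (11) gives
$$\dot{\hat H}\le-\lambda\hat H+\lambda\Pi+\lambda I_1\dot\phi^2.$$
Variation of constants yields $\limsup\hat H\le\limsup\Pi$, which proves (ii). ∎

Since safety does not depend on $a$, the speed can be learned safely in the spirit of [1]. Repeat a maneuver from hydrostatic equilibrium with $\hat H(0)=0$ and $\lambda=0$, and halve $a$ after each trial that contains a hold. Starting from $a_0$, there are at most $1+(\log_2(a_0/a_\varepsilon))_+$ such trials, and none violates (5). Neither $\delta_0$ nor $\mu$ needs to be known.

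The inviscid term of (20) cannot be reduced by shaping the input or by feedback.

**Proposition 4:** Under (A1)–(A3), every Lipschitz input and every weak solution satisfy
$$\sup_{[0,T]}H\ge\frac{|z_*(\nu(T))-z_*(\nu(0))|^2}{C(1+T)^2}.$$

**Proof:** By (1a), $\dot z=\int\rho u$, so $|\dot z|\le C\sqrt H$. Lemma 1 then gives
$$|z_*(\nu(T))-z_*(\nu(0))|\le|\tilde z(0)|+|\tilde z(T)|+\int_0^T|\dot z|\le C(1+T)\sup_{[0,T]}\sqrt H.\qquad∎$$

Consequently, for fixed endpoints with $z_*(r)\ne z_*(\nu_0)$, and for $T\ge1$ and $\mu\le T^{-3}$, the ramp of Corollary 1 has peak excess energy of exact order $T^{-2}$.

## 4 Application to Fuel Truck Rollover Avoidance

### 4.1 Circular tank

Consider a smooth convex tank of revolution, such as a circular cylinder with rounded ends. Let its axis be parallel to the roll axis, at height $h_c$ above it. Let the cargo have mass $m_l$, and let the solid have mass $m_t$ with center at height $h_s$ above the roll axis. Assumption (A3) holds by convexity.

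By symmetry, the minimum potential energy of the cargo relative to the tank axis is independent of $\phi$. With $S=m_th_s+m_lh_c$, it follows that
$$\bar U=\tfrac12k\phi^2+S(g\cos\phi-\nu_2\sin\phi)+\text{a function of }\nu.$$
Thus (A2) holds whenever $k>S\sqrt{g^2+\nu_2^2}$ on $V$.

The truck of [1] has $k=95707$ N·m, $m_t=1700$ kg, $m_l=2000$ kg, $h_s=0.858$ m and $h_c=1.858$ m. These give $S=5174.6$ kg·m, so (A2) holds for $|\nu_2|\le g$ with $k_0=2.3\times10^4$ N·m. With $\phi_m=\Theta/k$, the hydrostatic rollover limit is
$$\nu_{\max}=\frac{k\phi_m-Sg\sin\phi_m}{S\cos\phi_m}.$$
For a total mass of 4000 kg and an assumed track width of 2 m, this is about $4.0\ \mathrm{m/s^2}$. The angle $\phi_*$ increases with $\nu_2$ over this range. Hence Corollary 1 and Proposition 3(i) apply, from straight driving at hydrostatic equilibrium, to every lateral command of magnitude below $\nu_{\max}$.

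This plant does not satisfy the global asymptotic stability assumption of [1]. For example, at $\nu=0$ every horizontally layered arrangement of fuel and gas is an equilibrium.

### 4.2 Effect of yaw

Suppose that the axle frame also rotates about the vertical at a Lipschitz rate $\omega(t)$. With $n=e^{-\phi J}e_3$, the additional force per unit mass is
$$f=-2\omega\,n\times w-\dot\omega\,n\times x-\omega^2n\times(n\times x).$$
It adds $\int f\cdot(\zeta+\alpha Jx)\,dm$ to the right side of (3), and $\int_s^t\!\int f\cdot w\,dm$ to the right side of (4).

**Corollary 2:** Assume (A1)–(A3), and let $\omega_0=\sup|\omega|+\int_0^\infty|\dot\omega|<\infty$. For the initial state and ramp of Corollary 1, every weak solution with yaw satisfies
$$H(t)\le C\big(T^{-2}+\sqrt{\mu/T}+\omega_0^2\big)\quad\text{for all }t\ge0.$$

**Proof:** Add the work of $f$ to $W$, with $W(0)=0$. Then $H+\mu\int_0^t\|\nabla u\|^2\le W$ still holds. The Coriolis force does no work, and the second force does work at most $C\omega_0\sqrt{\overline W}$. By (1a), the centrifugal power is $\frac12\omega^2\frac d{dt}\int|n\times x|^2dm$. Its time integral is $O(\omega_0^2)$ by integration by parts.

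In Lemma 3, the force $f$ increases $R$ by $C(\omega_0\sqrt H+|\dot\omega|+\omega_0^2)$. After multiplication by $|\dot\nu|$ and integration, this contributes at most $C(\omega_0\sqrt{\overline W}+a\omega_0+\omega_0^2)$, with $a$ as in Corollary 1. For $\mu a<1$, the proof of Proposition 2 therefore applies with $\delta+\omega_0^2$ in place of $\delta$. For $\mu a\ge1$, (10) gives $\overline W\le C(1+\omega_0)\sqrt{\overline W}+C\omega_0^2$, which suffices. ∎

In a turn at constant forward speed $v$ without sideslip, $\omega=\nu_2/v$. The open-loop guarantee then holds with an additional static margin of order $1/v$.

## 5 Conclusion

For a statically stable roll model with a connected, transversal free surface, Navier–Stokes sloshing does not prevent a truck that starts at hydrostatic equilibrium from approaching its hydrostatic rollover limit safely. The required time is bounded independently of how small the viscosity is, and the guarantee covers every weak solution. Measuring the roll motion and the center of mass extends constraint enforcement to arbitrary commands.

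We have not shown that the term $\sqrt{\mu/T}$ is sharp, or that the transfer time is minimal among all safe inputs. The constant in (19) has not been evaluated numerically. Convergence after an arbitrary history requires the system to settle, and the observer then recovers slowly when $\mu$ is small. Tire dynamics, measurement error and surface tension are not modeled.

## Appendix

**Lemma 4:** Under (A1), for every Lipschitz input and all initial data with $\rho(0)\in\mathcal R$ and $u(0)\in L^2_\sigma$, a global weak solution exists. Under (A1)–(A4), the same holds in closed loop with Algorithm 1.

**Proof:** We use the semi-Galerkin method. Choose linearly independent test fields $\zeta_1,\zeta_2,\dots$ whose span is $C^1$-dense in the divergence-free fields of $C_c^\infty(\Omega)$. Let $u^n$ lie in the span of the first $n$ fields, with $u^n(0)\to u(0)$ in $L^2$. Let $\rho^n$ be $\rho(0)$ transported by the flow $X^n$ of $u^n$. Impose (3) for all $\alpha$ and all $\zeta$ in this span.

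After the change of variables $x\mapsto X^n(x)$, all coefficients are Lipschitz functions of $X^n\in C(\overline\Omega;\mathbb R^3)$. The mass matrix is positive definite. We thus obtain a locally Lipschitz differential equation for $(X^n,\phi^n,\dot\phi^n,u^n)$. Testing with $(\dot\phi^n,u^n)$ gives (4) with equality. The solutions are therefore global, and $v^n=(\dot\phi^n,u^n)$ is bounded in
$$L^\infty(0,T;\mathbb R\times L^2_\sigma)\cap L^2(0,T;\mathbb R\times H_0^1)$$
for every $T$. Pass to a weakly convergent subsequence, along which $\phi^n$ converges locally uniformly.

We use the following result [12, Theorem 2.4]. If divergence-free velocities converge weakly in $L^2(0,T;H_0^1)$, then uniformly bounded nonnegative solutions of the corresponding continuity equations, with a common initial datum, converge in $C([0,T];L^p)$ for all $p<\infty$. Their limit solves the limiting continuity equation.

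Let $\mathsf M^n(t)$ be the operator on $\mathbb R\times L^2_\sigma$ that represents the quadratic form $2K$ with density $\rho^n(t)$. These operators are uniformly bounded and coercive. By the cited result, they and their inverses converge strongly, and the limits are strongly continuous in $t$.

By (3), the pairing of $\mathsf M^nv^n$ with each fixed basis element is equicontinuous in time. Along a further subsequence, therefore, $v^n(t)\rightharpoonup v(t)$ for every $t$, with $v$ weakly continuous. The compact embedding $H_0^1\subset L^2$ and Ehrling's inequality give strong convergence in $L^2(0,T;\mathbb R\times L^2)$. This permits passage to the limit in (3). After another extraction, convergence is strong at $s=0$ and at almost every $s$. Lower semicontinuity gives (4).

In closed loop, the input on $[t_j,t_{j+1}]$ is determined at $t_j$. Apply the construction successively on these intervals. Inequality (4) holds up to each right endpoint and from each left endpoint, so it holds for the concatenation. ∎

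**Lemma 5:** Under (A1)–(A3), the functions $\sigma,z_*,U_*$ are smooth, and there are smooth fields $A_i$ satisfying (15).

**Proof:** Near a plane transversal to the wall, the volume and first moment of the part of $\Omega$ below the plane depend smoothly on the plane. The volume has positive derivative with respect to the level. The implicit function theorem gives the first claim.

Fix $i$. Let $n=\nabla\psi/|\nabla\psi|$, and let $v=-\partial_{\nu_i}\psi/|\nabla\psi|$ be the normal velocity of $\Sigma$ as $\nu_i$ varies. Conservation of volume gives $\int_\Sigma v=0$.

We use a planar construction, as in [19]. Let $S_0$ be a bounded connected smooth planar domain with defining function $b_0$, and let $f\in C^\infty(\overline{S_0})$ have zero mean. Solve $\operatorname{div}\nabla\theta=f$ with zero Neumann data. With $\chi_0$ a cutoff supported near $\partial S_0$ and equal to $1$ on it, put
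$$Y=\nabla\theta-\nabla^\perp\Big(b_0\chi_0\frac{\nabla\theta\cdot\nabla^\perp b_0}{|\nabla b_0|^2}\Big).$$
Then $\operatorname{div}Y=f$ and $Y=0$ on $\partial S_0$. The map $f\mapsto Y$ is linear and continuous on smooth functions. Equivalently, each smooth two-form with zero integral has a primitive that vanishes at every boundary point and depends smoothly on parameters.

By transversality, the surfaces $\overline{\Sigma(\nu)}$ are, locally in $\nu$, images of one such domain under a smooth family of diffeomorphisms. Pull back $v\,dS$, apply the construction, push forward, and use a partition of unity in $\nu$. This gives a jointly smooth tangent field $Z$ on $\overline{\Sigma(\nu)}$ that has surface curl $v$ and vanishes on the contact line.

Again by transversality, $b$ restricted to $\overline\Sigma$ has nonzero gradient on the contact line. Thus $Z/b$ is jointly smooth up to that line. Extend it to a smooth field $A_i(x,\nu)$. Then $\xi_i=\operatorname{curl}(bA_i)$ satisfies $\xi_i\cdot n=v$ on $\Sigma$. On the wall, $\xi_i=\nabla b\times A_i$ is tangential.

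The smooth function $\partial_{\nu_i}\psi+\xi_i\cdot\nabla\psi$ therefore vanishes on $\overline\Sigma$. Moreover, $\operatorname{dist}(x,\overline\Sigma)\le C|\psi(x,\nu)|$ on $\Omega\times V$. Near the contact line, this follows by using $b$ and $\psi$ as two local coordinates. Elsewhere it follows by orthogonal projection and compactness. This proves the first part of (15).

Finally, the divergence theorem gives $\int_\Omega\xi_i=0$ and $\int_{\Omega\cap\{\psi<0\}}\xi_i=\int_\Sigma xv\,dS$. Hence
$$\int\rho_*\xi_i=(\rho_l-\rho_g)\int_\Sigma xv\,dS=\partial_{\nu_i}z_*.\qquad∎$$
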